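# Learning Regular Languages from Simple Positive Examples by Exchanging Prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive examples never contradict a hypothesis that is too general. Denis (2001) showed that this obstacle can be overcome when they are drawn from the Solomonoff-Levin distribution conditioned on the target: regular languages are then probably exactly learnable in polynomial time. We give a short, self-contained proof of his theorem. The learner distinguishes two prefixes when some suffix is seen often after one and never after the other. The rule is sound because exchanging two simple equivalent prefixes changes the probability of every string by at most a polynomial factor. The proof also lowers the number of examples from about $l^4$ to about $l^3$, where $l$ bounds the size of the target.

**Keywords:** grammatical inference, positive examples, Kolmogorov complexity, regular languages, Nerode equivalence

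## 1. Introduction

Children appear to acquire a language mostly from its correct sentences, and the classical learning models have trouble explaining this. The regular languages cannot be identified in the limit from positive data (Gold, 1967). Under cryptographic assumptions, they are not PAC learnable even when negative data are supplied (Kearns & Valiant, 1994).

One response is to assume that simple examples are the likely ones. Li and Vitányi (1991) drew examples from the Solomonoff-Levin distribution, and Denis, D'Halluin and Gilleron (1996) conditioned this distribution on a representation of the target. In the latter model, Parekh and Honavar (2001) learned regular languages from examples of both signs. Denis (2001, Theorem 2) proved that *positive examples suffice for probably exact learning of all regular languages*.

To our knowledge, his is the only published proof. It defines *positive teaching sets*, which are tables of prefixes and suffixes, constructs a canonical one, and shows how to recover an automaton from any such table. It then uses the symmetry of algorithmic information to prove that prefixes and suffixes of large weight have low complexity. A first sample estimates these weights, and a second sample fills in the table.

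We use no teaching sets, no symmetry of information and no estimates of weights. The learner draws one sample and builds the automaton state by state, following one rule:

> *Distinguish $u$ from $w$ if, for some short $v$, one of the strings $uv$, $wv$ is frequent in the sample and the other is absent.*

If $u$ and $w$ are inequivalent, the first suffix that separates them triggers the rule. If they are equivalent, a few extra bits turn any program for $uv$ into a program for $wv$, however complex $v$ may be. So $uv$ is unlikely to be drawn many times without $wv$ being drawn once.

Several ingredients come from earlier work.

- Rejecting a hypothesis when an expected example fails to appear is the principle behind Denis's algorithm. Clark and Lappin (2009) also use it, to simulate membership queries from assumed lower bounds on probabilities.
- The members of a short list computable from the target are likely examples. This argument is standard in the model (Denis et al., 1996; Parekh & Honavar, 2001; Denis, 2001), and Castro and Guijarro (2000) apply it to query learners.
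- Building an automaton state by state is classical (Angluin, 1987; Oncina & García, 1992). So is comparing states through suffix frequencies (Carrasco & Oncina, 1994; Ron, Singer & Tishby, 1998; Clark & Thollard, 2004). In the last three works, the source is a probabilistic deterministic automaton, so prefixes reaching the same state have identical suffix distributions. The present model gives no such identity.

Our contribution is to replace that identity by an inequality, Lemma 2(b), and to show that the inequality is enough.

Section 2 recalls the model. Section 3 builds the automaton from answers to questions, and Section 4 proves two inequalities about those questions. Section 5 answers the questions from a sample and proves the theorem.

## 2. Preliminaries

### 2.1. Deterministic finite automata

As in Denis (2001), the alphabet is $\Sigma=\{0,1\}$. The empty string is $\lambda$, and logarithms are in base 2.

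Given a language $L$, a string $v$ *separates* $u$ and $w$ if exactly one of $uv$, $wv$ is in $L$. We write $u\equiv w$ if no string separates them. This is the Nerode equivalence, and it is preserved by appending a letter to both sides. If $L$ is recognized by a complete deterministic finite automaton (DFA) with at most $n$ states, then $\equiv$ has at most $n$ classes, and any two inequivalent strings are separated by a string of length less than $n$ (Moore, 1956). In particular, $\equiv$ is decidable from a DFA for $L$.

We fix a binary coding of DFAs, partial ones included. Coding and decoding take polynomial time, and the length of a code is at least the number of states. The set $R(L)$ of *representations* of $L$ consists of the codes of all DFAs recognizing $L$, and $size(L)$ is the length of the shortest one. Adding a sink state shows that if $size(L)\le l$, then $L$ has a complete DFA with at most $l+1$ states.

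### 2.2. Kolmogorov complexity

A *prefix machine* is a Turing machine none of whose halting inputs is a proper prefix of another. Put $\bar r=1^{|r|}0r$, and let $K_T(x\mid r)$ be the least length of a string $p$ with $T(\bar rp)=x$. We fix an additively optimal prefix machine $U$ and write $K=K_U$. We need only two basic facts (Li & Vitányi, 1993).

- *Optimality.* For every prefix machine $T$ there is a constant $c_T$ such that $K(x\mid r)\le K_T(x\mid r)+c_T$ for all $x$ and $r$.
- *Kraft's inequality.* For every $r$, we have $\sum_x 2^{-K(x\mid r)}\le 1$.

### 2.3. The learning model

Let $L$ be a nonempty regular language and let $r\in R(L)$. *Simple positive examples* are drawn independently from the conditional Solomonoff-Levin distribution restricted to $L$. This distribution $\mu_r$ vanishes outside $L$, and for $x\in L$,

$$\mu_r(x)=\frac{2^{-K(x\mid r)}}{Z_r},\qquad\text{where } Z_r=\sum_{y\in L}2^{-K(y\mid r)}\le 1. \tag{1}$$

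A draw takes unit time, and the learner need not read a long example to its end.

**Definition 1** (Denis, 2001). The regular languages are *probably exactly learnable from simple positive examples* if some algorithm, with inputs $\delta\in(0,1]$ and an integer $l$, has the following property. For every nonempty regular $L$ with $size(L)\le l$ and every $r\in R(L)$, given examples drawn from $\mu_r$, it runs in time polynomial in $l$ and $1/\delta$ and outputs a representation of $L$ with probability at least $1-\delta$.

From now on, $L$, $l$ and $r$ are as in this definition, and $n=l+1$.

## 3. Learning regular languages from questions

The following algorithm asks *membership questions* "$u\in L$?" and *comparisons* "$u\equiv w$?".

**Algorithm $\mathcal B$**

1. Start with the list of states $Q=(\lambda)$.
2. **For** each $u$ in $Q$ in turn, including the strings appended along the way:
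   - Ask "$u\in L$?", and make $u$ accepting if the answer is yes.
   - **For** $a=0,1$, ask "$ua\equiv w$?" for each $w\in Q$ in turn, stopping at the first yes. **If** some $w$ receives a yes, set $\tau(u,a)=w$. **Otherwise** append $ua$ to $Q$ and set $\tau(u,a)=ua$.
3. **Output** the code of the DFA with states $Q$, initial state $\lambda$ and transition function $\tau$.

The *exact run* is the run of $\mathcal B$ in which every answer is correct. It depends only on $L$.

**Lemma 1.** *The exact run creates at most $n$ states and outputs a representation of $L$. It asks at most $3n^2$ questions, and at most $2n$ of its comparisons are answered yes.*

**Proof:** The members of $Q$ are pairwise inequivalent, so there are at most $n$ of them. Each gives rise to one membership question and, for each of the two letters, to at most $n$ comparisons with at most one yes.

Since $\tau(u,a)\equiv ua$, induction on $|x|$ shows that the state reached on input $x$ is equivalent to $x$. That state therefore belongs to $L$, and is accepting, exactly when $x\in L$. □

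## 4. Simple witnesses and exchanges

**Definition 2.** Two kinds of questions of the exact run have a *witness*, which is a string of $L$.

- If "$u\in L$?" is answered yes, its witness is $u$.
- If "$u\equiv w$?" is answered no, let $v$ be the first string, by length and then lexicographically, that separates $u$ and $w$. Thus $|v|<n$. The witness is whichever of $uv$, $wv$ lies in $L$.

**Lemma 2.** *There is an integer $C\ge2$, depending only on $U$ and the coding of DFAs, such that the following hold with $m=Cn$.*

*(a) Every witness $x$ satisfies $\mu_r(x)\ge 1/m^2$.*

*(b) If "$u\equiv w$?" is answered yes in the exact run, then for every string $v$,*

$$\mu_r(uv)\le m\,\mu_r(wv)\qquad\text{and}\qquad \mu_r(wv)\le m\,\mu_r(uv).$$

**Proof:** From $r$ one can simulate the exact run and compute two lists. The first contains the witnesses. The second contains the pairs $(u,w)$ and $(w,u)$ for each comparison "$u\equiv w$?" answered yes. By Lemma 1, the lists have at most $3n^2$ and $4n$ entries respectively.

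In a list of $s$ entries, name each entry by an index $i$ of exactly $\lceil\log s\rceil$ bits. Define two machines, which halt only in the cases shown:

- $T_1(\bar r\,i)=x$ if $x$ is the witness with index $i$;
- $T_2(\bar r\,i\,p)=wv$ if $(u,w)$ is the pair with index $i$ and $U(\bar rp)=uv$ for some $v$.

Both are prefix machines, because $\bar r$ is self-delimiting, $r$ determines the length of $i$, and $U$ is a prefix machine. By optimality, there is a constant $\gamma$ such that

$$K(x\mid r)\le 2\log n+\gamma\qquad\text{and}\qquad K(wv\mid r)\le K(uv\mid r)+\log n+\gamma$$

for every witness $x$, every listed pair $(u,w)$ and every $v$.

Take $C\ge\max(2,2^\gamma)$. The first bound and (1) give (a). In (b), either $uv$ and $wv$ both lie outside $L$ and have probability zero, or both lie in $L$ and the second bound and (1) apply. □

*Example 1.* For $L=\Sigma^*1$, the exact run creates the states $\lambda$ and $1$, and the witnesses are $1$ and $11$. It finds $0\equiv\lambda$, $10\equiv\lambda$ and $11\equiv1$. So, for instance, $\mu_r(10v)$ and $\mu_r(v)$ are within a factor $m$ of each other for every $v$.

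## 5. Learning regular languages from simple positive examples

**Learning Algorithm**

**Input:** $\delta$, $l$

1. Let $n=l+1$ and $m=Cn$. Let $t$ be the least positive integer with $8m^5t\,2^{-t}\le\delta$. Put $k=mt$ and $N=4m^2k$.
2. Draw $N$ examples. Call a string *frequent* if it is drawn more than $k$ times, and *absent* if it is never drawn.
3. Run $\mathcal B$, answering its questions by the following rules.
   - Answer yes to "$u\in L$?" if and only if $u$ is frequent.
   - Answer no to "$u\equiv w$?" if and only if, for some $v$ with $|v|<n$, one of $uv$, $wv$ is frequent and the other is absent.

**Output:** the output of $\mathcal B$. If $Q$ ever exceeds $n$ states, stop at once and output the code of a fixed DFA instead.

**Lemma 3.** *For each question of the exact run, the rules of step 3 give the wrong answer with probability at most $2N2^{-t}$.*

**Proof:** If the question is "$u\in L$?" and $u\notin L$, then $u$ is absent and the answer is correct.

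Suppose next that the question has a witness $x$. Strings outside $L$ are absent, so the answer is correct whenever $x$ is frequent. Let $X$ be the number of draws equal to $x$. By Markov's inequality and Lemma 2(a),

$$\Pr[X\le k]\le 2^k\,\mathbf E\big[2^{-X}\big]=2^k\Big(1-\frac{\mu_r(x)}2\Big)^N\le 2^ke^{-2k}\le 2^{-t}.$$

There remains a comparison "$u\equiv w$?" whose correct answer is yes. We may assume $u\ne w$. Let $E_j$ be the event that the $j$-th example has the form $uv$, with $uv$ frequent and $wv$ absent.

Condition on the $j$-th example being a given string $uv$, and on the set $J$ of the other positions at which $uv$ or $wv$ is drawn. The draws in $J$ are then independent. By Lemma 2(b), each of them equals $uv$ with probability

$$\frac{\mu_r(uv)}{\mu_r(uv)+\mu_r(wv)}\le\frac m{m+1}.$$

The event $E_j$ requires that $J$ have at least $k$ elements and that every draw in $J$ equal $uv$. Hence

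$$\Pr[E_j]\le(1+1/m)^{-mt}\le2^{-t}.$$

A wrong answer implies one of $E_1,\dots,E_N$, or one of the $N$ corresponding events with $u$ and $w$ exchanged. The union bound gives the result. □

**Theorem 1.** *The regular languages are probably exactly learnable from simple positive examples, and $O(l^3\log(2l/\delta))$ examples suffice.*

**Proof:** The questions of the exact run do not depend on the sample, and there are at most $3n^2\le m^2$ of them. By Lemma 3, the rules answer all of them correctly, except with probability at most

$$m^2\cdot 2N2^{-t}=8m^5t\,2^{-t}\le\delta.$$

When they do, the learner follows the exact run step by step. By Lemma 1, it outputs a representation of $L$.

We have $t=O(\log(n/\delta))$, so $N=4m^3t=O(n^3\log(n/\delta))$.

For the running time, note that on any sample $Q$ is closed under prefixes and has at most $n$ members whenever a question is asked. So there are $O(n^2)$ questions, and the rules concern only strings of length less than $2n$. Read at most $2n$ letters of each example, and store the examples of length less than $2n$ in a prefix tree with their counts. This takes $O(nN)$ operations. At most $N/k=4m^2$ strings are frequent, and a comparison needs at most two lookups for each of them, so each question costs $O(n^3)$ operations. The automaton is thus built in $O(l^5+l^4\log(1/\delta))$ operations on a random access machine, and it is then encoded in polynomial time. □

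### 5.1. Remarks

- Denis's algorithm uses $O(l^{4+\alpha}\ln(1/\delta))$ examples and $O(l^{5+\alpha}\ln(1/\delta))$ time, for every $\alpha>0$. The shorter proof loses nothing in either bound.
- The proof holds for every reference machine $U$. The constant $C$ is built into the learner, as the constants $c_3$ and $c_4$ are built into Denis's. The representation $r$ may be arbitrarily long, and a larger fixed alphabet changes only constants.
- A bound like Lemma 2(a) only ensures that certain strings appear in the sample, and such a guarantee cannot suffice, even when $l$ is known. Here is a variant of Gold's argument. Suppose that a deterministic learner, given $l$, identifies $L$ from every positive sample containing some set $S(L,l)\subseteq L$ of polynomially many strings. The languages $\Sigma^*\setminus\{z\}$ with $|z|=h$ all have size at most some $l$ polynomial in $h$. For large $h$, one such $z$ lies outside $S(\Sigma^*,l)$. On the sample $S(\Sigma^*,l)\cup S(\Sigma^*\setminus\{z\},l)$, the learner would have to output both $\Sigma^*$ and $\Sigma^*\setminus\{z\}$.

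## 6. Conclusion

Denis's theorem follows from two properties of the distribution: the witnesses are likely, and the exchanges of equivalent prefixes met by the learner change probabilities by at most a polynomial factor.

Denis (2001) closes by asking which properties of the uncomputable Solomonoff-Levin distribution his result depends on. Our proof gives a sufficient pair, since Kolmogorov complexity enters only through Lemma 2. Given any integer $m\ge 2n$, the same learner succeeds with $O(m^3\log(m/\delta))$ examples under every distribution on $L$ that satisfies (a) and (b). We leave open whether exchanging substrings instead of prefixes gives a comparable proof for classes of context-free languages.
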